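# Competing Agents with Many Treatments: A Cube-Root Threshold for Policy Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** The equilibrium value of a selection criterion is a meaningful objective only if the criterion determines the equilibrium. When strategic agents compete for one scarce treatment, Sahoo and Wager showed that a constant amount of noise in the scores guarantees this. We consider $m$ scarce treatments, assigned in score order to agents with heterogeneous preferences, and determine up to absolute constants how much noise is needed. Let $\sigma^2$ be the noise variance, $\alpha$ the curvature of the cost of gaming, and $L$ a logarithmic measure of the market's scale. If $\alpha\sigma^2\ge Cm^{1/3}L^{7/6}$, every market has a unique equilibrium, myopic play converges to it, and an optimal criterion can be learned. If $\alpha\sigma^2\le cm^{1/3}L^{7/6}$, uniqueness can fail robustly, even when all agents have the same quadratic cost. The failure can be complete: with noise growing polynomially in $m$, one criterion can have two equilibria with policy values $o(1)$ and $1-o(1)$. Objectives that agree with the agents' preferences escape this problem. Their equilibrium value is determined up to $O(L/(\alpha\sigma^2))$, whatever the number of treatments.

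## 1 Introduction

When a scarce treatment goes to the agents with the highest scores, agents invest in their scores, and their investments move the threshold for treatment. Sahoo and Wager (2022) proposed evaluating a scoring rule at the equilibrium of this feedback. Their approach to policy learning rests on a stability theorem. Suppose that the cost of modifying covariates is $\alpha$-strongly convex and that scores carry Gaussian noise of variance $\sigma^2$. If $\alpha\sigma^2>2/\sqrt{2\pi e}$, then the equilibrium is unique and myopic agents find it.

Centralized admissions systems allocate hundreds or thousands of different treatments, and applicants disagree about which are best. This paper asks whether a scoring rule still has a well-defined value in such a system.

Two answers suggest themselves. An individual's stakes do not grow with the number $m$ of treatments, so constant noise might still suffice. On the other hand, one displaced applicant can start a chain of $m$ rejections, so the noise variance might have to grow linearly. Neither answer is correct. In markets with inverse-polynomial capacities and raw scores of size $O(\sigma\sqrt{\log m})$, the critical level is
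$$\alpha\sigma^2\asymp m^{1/3}(\log m)^{7/6}.$$

Section 2 sets up the model, and Section 3 contains the main results. Theorems 3 and 4 establish the threshold from both sides. Theorem 5 shows that a criterion may place essentially no restriction on the policy value, even when each agent's ability to game vanishes as $m$ grows. Theorem 6 shows that this cannot happen if the decision maker orders each agent's treatments as the agent does. Sections 4 and 5 show that, above the threshold, finite markets track the equilibrium and the best criterion can be learned. All proofs are in the appendices.

### 1.1 Related Work

Our model of costs, noise and myopic play is that of Sahoo and Wager (2022), who treat $m=1$ and build on the equilibrium experiments of Wager and Xu (2021). Competition for several prizes is studied in large contests (Olszewski and Siegel, 2016; Bodoh-Creed and Hickman, 2018) and in strategic ranking (Liu et al., 2022). There, agents agree on the order of the prizes. Bhaskar and Hopkins (2016) show that noisy returns to investment give uniqueness under assortative matching. Our negative results use disagreement among the agents about the treatments.

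Azevedo and Leshno (2016) describe large matching markets by thresholds and prove generic uniqueness when scores are exogenous. Munro (2025) develops policy learning for threshold mechanisms. His main results assume a unique and well-conditioned clearing vector, and potential reports that do not respond to the policy. We let scores respond to thresholds, and ask when uniqueness follows from primitives.

Several ideas in the proofs have antecedents. Clearing a market in score order is a form of the eating algorithm of Bogomolnaia and Moulin (2001). Obtaining a cube root by playing two potentials against each other is the method of Paterson et al. (2009) for the maximum overhang problem. They use a second moment and a pairwise spread, and we use entropic counterparts. One of our constructions is a discrete countercurrent heat exchanger, a device used for iterated averaging by Fritz and Rivera (2025). The connection between sign reversal and non-uniqueness goes back to Gale and Nikaido (1965).

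### 1.2 Motivating Example

A ministry combines examination results into one score, and students choose among degree programs in score order. The ministry selects the weights in order to maximize an outcome such as degree completion. Students prepare with last year's thresholds in mind.

Suppose that thresholds rise at some less selective programs. Students who rely on those programs as a fallback prepare more, and a few of them now win seats at a selective program. The students they displace move to the less selective programs, which raises the thresholds there again. Each student's response is small. However, one displacement can move many thresholds, and each threshold is watched by different students. The question is whether this loop can sustain itself.

## 2 Model

### 2.1 Dynamic Model

There are treatments, or *programs*, $j=1,\dots,m$ with capacities $q_j>0$. The index $j=0$ denotes no treatment. There are finitely many agent types $i$, with masses $\mu_i>0$ that sum to one. None of our bounds depends on the number of types.

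Each type has a nonempty ordered list of acceptable programs. Potential outcomes lie in $[0,1]$, are independent of the score noise, and have means $y_i(j)$.

The decision maker fixes a criterion $\beta\in\mathbb S^{d-1}$ and a minimum eligible score $s_{\min}$. An agent who chooses $x\in\mathbb R^d$ reports $X=x+\epsilon$, where $\epsilon\sim N(0,\sigma^2I_d)$. Her score $\beta^TX$ has mean $\omega_i=\beta^Tx$. Given thresholds $s\in[s_{\min},\infty)^m$, she receives the first program $j$ on her list with $\beta^TX\ge s_j$, if there is one.

Let $p_{ij}(\omega,s)$ be the probability that type $i$ receives $j$. Demand and policy value are
$$D_j(\omega,s)=\sum_i\mu_ip_{ij}(\omega,s),\qquad V(\omega,s)=\sum_i\mu_i\sum_{j=0}^my_i(j)p_{ij}(\omega,s).$$
The thresholds *clear* the market if $D_j(\omega,s)\le q_j$ for all $j\ge1$, with equality whenever $s_j>s_{\min}$. For fixed $\omega$ there is exactly one clearing vector (Lemma 9), which we denote by $R(\omega,q)$.

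Let $\omega^*(s)$ be the vector of mean scores when agents best respond to $s$, as specified below. Each cohort responds to the preceding thresholds:
$$\omega^t=\omega^*(S^{t-1}),\qquad S^t=R(\omega^t,q),\qquad V^t=V(\omega^t,S^t).\tag{2.1}$$

**Definition 1.** An *equilibrium* is a vector $s$ with $s=R(\omega^*(s),q)$. Its policy value is $V(\omega^*(s),s)$. When the equilibrium is unique, we write $V_{\rm eq}(\beta)$ for this value.

### 2.2 Agent Behavior

Type $i$ has raw covariates $Z_i$ and pays $c_i(x-Z_i)$ to choose $x$. She values program $j$ at $u_i(j)\in[0,1]$. Values are nonincreasing along her list, and $u_i(0)=0$.

Let $t_{il}(s)$ be the smallest threshold among her first $l$ programs. Let $w_{il}\ge0$ be the drop in value from her $l$-th program to her next option, so that $\sum_lw_{il}\le1$. She maximizes
$$\sum_lw_{il}\,\Phi\Big(\frac{\beta^Tx-t_{il}(s)}{\sigma}\Big)-c_i(x-Z_i),\tag{2.2}$$
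where $\Phi$ and $\phi$ denote the standard normal distribution function and density.

**Assumption 1.** Each $c_i$ is $C^2$ and $\alpha$-strongly convex, with its minimum at $0$. Moreover, $\alpha\sigma^2\ge1$.

**Assumption 2.** For some $L\ge1$, we have $q_j\ge e^{-L}$ for all $j$, $|\beta^TZ_i|\le\sigma\sqrt L$ for all $i$, and $|s_{\min}|\le\sigma\sqrt L$.

For students, Assumption 1 says that preparation has increasing marginal cost. Assumption 2 holds in every market for some $L$, and serves to define its scale. The leading case is $L\asymp\log m$.

### 2.3 Properties of Agent Best Response

From here on we measure covariates in units of $\sigma$. The noise then has variance one, and costs are $(1/a)$-strongly convex, where
$$a=\frac1{\alpha\sigma^2}\le1.$$
The letters $c,C$ denote positive absolute constants whose values may change. We use the distances
$$\|\omega-\omega'\|=\sum_i\mu_i|\omega_i-\omega_i'|,\qquad \|p-p'\|=\sum_i\mu_i\sum_{j=0}^m|p_{ij}-p'_{ij}|,$$
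$$\Delta_\omega(s,s')=\sum_i\mu_i\max_l\big|\Phi(t_{il}(s)-\omega_i)-\Phi(t_{il}(s')-\omega_i)\big|.$$
An agent receives one of her first $l$ programs with probability $1-\Phi(t_{il}(s)-\omega_i)$. Also, $\int|\phi'|<1$. Hence
$$\Delta_\omega(s,s')\le\|p(\omega,s)-p(\omega,s')\|,\qquad \|p(\omega,s)-p(\omega',s)\|\le\|\omega-\omega'\|.\tag{2.3}$$

**Proposition 1.** *Under Assumptions 1 and 2, best responses exist, are unique, and satisfy*
$$\omega^*(s)\in\Omega:=\prod_i[\beta^TZ_i,\ \beta^TZ_i+a].$$
*If $a\sqrt L\le1$, then for all $\omega\in\Omega$, all $s\in[-\sqrt L,4\sqrt L]^m$ and all $s'$,*
$$\|\omega^*(s)-\omega^*(s')\|\le Ca\sqrt L\,\Delta_\omega(s,s').$$

Thus no agent moves her score by more than $a$ noise standard deviations. The number of programs does not appear in this proposition. It enters only through market clearing.

## 3 Mean-Field Results

We first bound how far a disturbance spreads when behavior is held fixed. Write
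$$K=m^{1/3}L^{2/3}.$$

**Lemma 2.** *Let Assumption 2 hold, let $|\omega_i|\le2\sqrt L$ for all $i$, and let $q'$ be any positive capacity vector. Then $s=R(\omega,q)$ and $s'=R(\omega,q')$ satisfy*
$$\|p(\omega,s)-p(\omega,s')\|\le CK\|q-q'\|_1,\tag{3.1}$$
$$\Delta_\omega(s,s')\le5L^{1/4}\|q-q'\|_1^{1/2}.\tag{3.2}$$

Proposition 1 and (3.1) bound the strength of the feedback loop by $Ca\sqrt L\,K$. This gives the positive half of the main result.

**Theorem 3.** *There is an absolute constant $C_*$ with the following property. Suppose Assumptions 1 and 2 hold and*
$$\alpha\sigma^2\ge C_*\,m^{1/3}L^{7/6}.$$
*Then there is a unique equilibrium $s^\circ$. From every initial vector, the process (2.1) satisfies $S^t\to s^\circ$ and*
$$\|p(\omega^t,S^t)-p(\omega^*(s^\circ),s^\circ)\|\le2^{-t}.$$
*In particular, $|V^t-V_{\rm eq}(\beta)|\le2^{-t}$.*

A contraction argument might be expected to require much more noise than uniqueness does. Here it loses only a constant factor, and both exponents are exact.

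**Theorem 4.** *There are absolute constants $c,C>0$ with the following property. Suppose $C\log m\le L\le m$ and*
$$1\le\alpha\sigma^2\le c\,m^{1/3}L^{7/6}.$$
*Then some market with at most $m$ programs satisfies Assumptions 1 and 2 and has two distinct equilibria. In this market $d=1$, and all agents have the same quadratic cost, of curvature $\alpha$ in the original units. Both equilibria persist under all sufficiently small changes of capacities, masses, raw covariates and values.*

By persistence, the multiplicity cannot be removed by a genericity assumption. In particular, values can be taken to be positive and strictly decreasing along every list.

When $a$ is small, all equilibria have nearly the same score distribution. One might hope that they also have nearly the same policy value. This is false.

**Theorem 5.** *There are absolute constants $\gamma,C>0$ with the following property. For all sufficiently large $m$ and all $1\le\alpha\sigma^2\le m^\gamma$, there is a market with at most $m$ programs, $L=C\log m$, $d=1$, identical quadratic costs and binary outcomes that has two equilibria. One has policy value at most $m^{-\gamma}$, and the other has policy value at least $1-m^{-\gamma}$.*

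Only a vanishing fraction of the agents in this example modify their scores at all. Rejection chains carry their influence to nearly everyone else.

The outcomes in Theorem 5 oscillate along agents' lists. We call outcomes *aligned* if each $y_i$ is nonincreasing along the list of type $i$, with no treatment placed last. Examples are the agents' own values $u_i$ and the indicator of receiving a top-three choice.

**Theorem 6.** *Suppose Assumptions 1 and 2 hold and outcomes are aligned. Then any two trajectories of (2.1) satisfy*
$$\limsup_{t\to\infty}|V^t-\tilde V^t|\le\frac{CL}{\alpha\sigma^2}.$$
*In particular, the values of any two equilibria differ by at most this amount.*

Consider $L\asymp\log m$ and $\alpha\sigma^2=m^\gamma$. In this regime the criterion asymptotically determines how satisfied students are with their placements. It may say almost nothing about how many of them complete a degree.

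## 4 Finite-Sample Approximation

Suppose that $n\ge2$ new agents are drawn independently in each period, and that each $nq_j$ is an integer. Agents respond to $\hat S^{t-1}$, and those scoring at least $s_{\min}$ then choose programs in score order. If program $j$ fills, let $\hat S^t_j$ be the last score it admits. Otherwise let $\hat S^t_j=s_{\min}$. Let $\hat V^t$ be the average observed outcome.

**Theorem 7.** *Under the conditions of Theorem 3, for every initial vector and every $t\ge1$,*
$$\mathbb E\,|\hat V^t-V_{\rm eq}(\beta)|\le2^{-t}+CK\sqrt{\frac{m\log n}{n}}.$$

Each cohort reacts to the sampling error of the previous one, but these errors do not accumulate.

## 5 Learning Policies

Above the threshold, the equilibrium value is also regular in the criterion. It can therefore be optimized from observed outcomes.

**Corollary 8.** *Suppose the conditions of Theorem 3 hold and $\|Z_i\|_2\le\sqrt L$ for all $i$, in units of $\sigma$. Then $V_{\rm eq}$ is $CK\sqrt L$-Lipschitz on $\mathbb S^{d-1}$.*

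*Let $\eta,\delta\in(0,1/2)$ and suppose $n/\log n\ge CmK^2/\eta^2$. With probability at least $1-\delta$, the decision maker can find a criterion whose value is within $\eta$ of $\max_\beta V_{\rm eq}(\beta)$. It suffices to deploy $J\le(CK\sqrt L/\eta)^d$ criteria, each for $O(\log(1/\eta)\log(J/\delta))$ periods.*

The procedure is a grid search and is suited only to small $d$. It requires no knowledge of costs or values, and all agents in a cohort face the same rule.

## 6 Discussion

With one treatment, weak individual responses make the market stable. With many treatments, market clearing can amplify those responses by a factor of order $m^{1/3}$, up to logarithms, and the amplification can sustain a second equilibrium. How much this matters depends on whether the decision maker's objective is aligned with the agents' preferences.

The markets in Theorems 4 and 5 are worst-case constructions. We do not claim that actual admissions systems resemble them, or that both equilibria are dynamically stable. They show that any guarantee substantially better than Theorem 3 needs further assumptions, for example on preferences.

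Two questions remain open. One is the largest exponent $\gamma$ in Theorem 5, which is at most $1/3$ by Theorem 3. The other is the threshold when programs use different criteria. Our upper bound relies on a common order of the agents.

## A Standard Results

Besides the contraction mapping and implicit function theorems, we use the following facts.

**(S1)** Probability vectors $f,g$ satisfy ${\rm KL}(f\|g)\ge2\,{\rm TV}(f,g)^2$, where ${\rm TV}(f,g)=\frac12\|f-g\|_1$ (Pinsker's inequality).

**(S2)** A Lipschitz function of one variable is differentiable almost everywhere. Its derivative vanishes almost everywhere on its zero set.

**(S3)** Suppose a class of functions bounded by one in absolute value produces at most $J$ distinct value vectors on any $n$ points. For an i.i.d. sample, the expected supremum of the absolute difference between empirical and population means is at most $2\sqrt{2\log(2J)/n}$. This follows from symmetrization and Massart's lemma (Shalev-Shwartz and Ben-David, 2014, Chapter 26).

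## B Proofs of Agent Results

### B.1 Proof of Proposition 1

Since $\sup|\phi'|<1/4$ and $a\le1$, the objective (2.2) is strongly concave and has a unique maximizer. Its first-order condition gives
$$\omega_i^*=\beta^TZ_i+\beta^T(\nabla c_i)^{-1}(\lambda\beta),\qquad \lambda=\sum_lw_{il}\,\phi(t_{il}(s)-\omega_i^*)\in[0,\phi(0)].\tag{B.1}$$
The map $(\nabla c_i)^{-1}$ is monotone and $a$-Lipschitz, and it fixes $0$. Hence $\omega^*(s)\in\Omega$.

Subtract the equations (B.1) for $s$ and $s'$, and absorb a term $(a/4)|\omega_i^*(s)-\omega_i^*(s')|$ into the left side. With $v=\omega_i^*(s)$, this gives
$$|\omega_i^*(s)-\omega_i^*(s')|\le2a\max_l|\phi(t_{il}(s)-v)-\phi(t_{il}(s')-v)|.$$

Fix $l$, and let $I$ be the interval with endpoints $x=t_{il}(s)-\omega_i$ and $t_{il}(s')-\omega_i$. We have $|x|\le6\sqrt L$ and $|v-\omega_i|\le a$. Integrating $|\phi'|$ bounds the last difference by
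$$\int_I(|y|+1)e^{a|y|}\phi(y)\,dy.$$

Let $\xi$ be standard normal. The absolute value of a standard normal conditioned to lie in $I$ is stochastically at most $|x|+|\xi|$. Indeed, the part of $I$ outside $[-|x|,|x|]$ is an interval starting at $\pm|x|$, and the overshoot on it has a nonincreasing likelihood ratio relative to $|\xi|$. Since $a\sqrt L\le1$, the integral is therefore at most $C\sqrt L\int_I\phi$. Taking the maximum over $l$ and summing with weights $\mu_i$ proves the claim. ∎

## C Proofs of Mean-Field Upper Bounds

We begin with two technical lemmas.

**Lemma 9.** *Fix $\omega$.*

*(i) For each positive $q$ there is a unique clearing vector $R(\omega,q)$. It is nonincreasing and locally Lipschitz in $q$.*

*(ii) Let $q\le q'$ have clearing vectors $s,s'$. Choose a list position $l(i)$ for each type, and put $t_i=t_{i,l(i)}(s)$ and $t_i'=t_{i,l(i)}(s')$. For every real $t$,*
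$$\sum_i\mu_i\mathbf 1\{t_i'<t\le t_i\}\big(\Phi(t-\omega_i)-\Phi(t_i'-\omega_i)\big)\le\|q'-q\|_1.\tag{C.1}$$

*(iii) If Assumption 2 holds and all $|\omega_i|\le2\sqrt L$, then $R(\omega,q)\in[-\sqrt L,4\sqrt L]^m$.*

*(iv) Let $s'\in[s_{\min},\infty)^m$ and $D'\le q$. Suppose that $D_j'=q_j$ and $D_j(\omega,s')>0$ whenever $s_j'>s_{\min}$. Then $s'=R(\omega,q')$ for a positive $q'$ with $\|q'-q\|_1\le\|D(\omega,s')-D'\|_1$.*

*Proof.* For existence, lower the score continuously from $+\infty$ to $s_{\min}$. Assign agents to their best open program, and close each program when it fills. The closing scores, with $s_{\min}$ for programs that never fill, clear the market.

Let $q\le q'$ have clearing vectors $s,s'$. Suppose $s_j'>s_j$ for some $j$, and choose such a $j$ with $t=s_j'$ largest. At scores of at least $t$, every program open under $s$ is open under $s'$, and $j$ is open under both. So the mass $q_j'$ that chooses $j$ under $s'$ also chooses it under $s$. Under $s$, these types choose $j$ at scores in $[s_j,t)$ as well. Thus $D_j(\omega,s)>q_j'\ge q_j$, a contradiction. This proves $s'\le s$, and taking $q'=q$ gives uniqueness.

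For (ii), we may assume $t>s_{\min}$. The programs in $T=\{j:s_j\ge t\}$ are full under $s$. An agent assigned to $T$ under $s$ has score at least $t$, so any new option she gains under $s'$ is also in $T$. She therefore remains in $T$. It follows that, under $s'$, agents with scores below $t$ occupy at most $\|q'-q\|_1$ of the capacity of $T$. Every agent counted on the left of (C.1) is such an agent.

For (iii), if $s_j>s_{\min}$ then $e^{-L}\le q_j\le1-\Phi(s_j-2\sqrt L)$, so $s_j\le4\sqrt L$. The same reasoning bounds the thresholds whenever capacities are bounded away from zero.

To finish (i), let $q\le q'$ and $s_j'<s_j$. The types with $p_{ij}(\omega,s)>0$ have mass at least $q_j$. For them, take $l(i)$ to be the position of $j$, so that $t_i=s_j$ and $t_i'\le s_j'$. Then (C.1) at $t=s_j$ gives
$$q_j(s_j-s_j')\min_{i,\ y\in[s_{\min},s_j]}\phi(y-\omega_i)\le\|q'-q\|_1.$$
Arbitrary $q,q'$ are compared through their coordinatewise maximum.

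For (iv), set $q_j'=D_j(\omega,s')$ if $s_j'>s_{\min}$, and $q_j'=\max\{q_j,D_j(\omega,s')\}$ otherwise. ∎

The next lemma describes linearized market clearing. One may think of $h_i$ as an amount of heat and of $\kappa_{ij}$ as a heat capacity. Step $j$ brings the types in $A_j$ to a common temperature.

**Lemma 10.** *Let $A_1,\dots,A_k$ be subsets of a finite set, and let the weights $\kappa_{ij}>0$ satisfy*
$$\sum_i\kappa_{ij}\le1,\qquad\sum_{i\in A_j}\kappa_{ij}\ge e^{-B_1},\qquad\sum_{j<k}\max_i\Big|\log\frac{\kappa_{i,j+1}}{\kappa_{ij}}\Big|\le B_2.$$
*Let $h^0=0$. Suppose $h^j$ agrees with $h^{j-1}$ off $A_j$, is proportional to $(\kappa_{ij})_i$ on $A_j$, and satisfies $\sum_ih_i^j=\sum_ih_i^{j-1}+b_j$. Then, with $B=B_1+B_2$,*
$$\sum_{j=1}^k\|h^j-h^{j-1}\|_1\le\big(1+(4kB^2)^{1/3}\big)\|b\|_1.$$

*Proof.* The sequence is linear in $b$, so we may assume that $b$ is the $j_0$-th unit vector. Then $h^j$ is a probability vector for $j\ge j_0$. Given such a vector $h$ and weights $\kappa$, write $\theta_i=h_i/\kappa_i$ and define
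$$H=\sum_ih_i\log\theta_i,\qquad G=\sum_{i,i'}h_ih_{i'}\log\max(\theta_i,\theta_{i'}),$$
omitting terms with a zero coefficient. By Jensen's inequality, $G\ge H\ge-\log\sum_i\kappa_i\ge0$. At step $j_0$, both potentials are at most $B_1$.

Split each later step into a change of weights followed by an averaging. The changes of weights increase each potential by at most $B_2$ in total.

Consider an averaging on a set $A$ with $P=\sum_{i\in A}h_i>0$; if $P=0$, nothing changes. Let $f$ and $g$ be the restrictions of $h$ and $\kappa$ to $A$, normalized to be probability vectors. Put $\tau={\rm TV}(f,g)$. The step moves $h$ by $2P\tau$ in $\ell^1$. By (S1), it decreases $H$ by
$$\delta H=P\,{\rm KL}(f\|g)\ge2P\tau^2.$$

In $G$, pairs outside $A$ are unaffected. For $i'\notin A$ with $h_{i'}>0$, the function
$$\theta\mapsto\theta\log\max(\theta,\theta_{i'})=\max(\theta\log\theta,\ \theta\log\theta_{i'})$$
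is convex. The step replaces the values $\theta_i$, $i\in A$, by their $g$-average. So the total contribution of pairs with exactly one member in $A$ does not increase. For pairs inside $A$, we use $\log x\ge1-1/x$ to obtain
$$\begin{aligned}\delta G&\ge P^2\sum_{i,i'\in A}f_if_{i'}\log\max\Big(\frac{f_i}{g_i},\frac{f_{i'}}{g_{i'}}\Big)\\&\ge P^2\Big(1-\sum_{i,i'\in A}\min(g_if_{i'},f_ig_{i'})\Big)\ge P^2\Big(1-\sum_{i\in A}\min(g_i,f_i)\Big)=P^2\tau.\end{aligned}$$

Hence $(2P\tau)^3\le4\,\delta H\,\delta G$. The decreases of each potential sum to at most $B$. By Hölder's inequality, the averaging steps move $h$ by at most $(4kB^2)^{1/3}$ in total. Step $j_0$ contributes $1$. ∎

### C.1 Proof of Lemma 2

Let $q(\tau)=(1-\tau)q+\tau q'$ and $s(\tau)=R(\omega,q(\tau))$. By Lemma 9, this path is Lipschitz. By (S2), at almost every $\tau$ it is differentiable, tied thresholds have equal derivatives, and thresholds at $s_{\min}$ have derivative zero.

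Fix such a $\tau\in(0,1)$. Number the programs so that $s_1\ge\dots\ge s_m$, and let $k$ be the number of thresholds above $s_{\min}$. The *route* of type $i$ consists of the programs on her list whose index exceeds that of every program listed earlier. If $j$ is on the route and $j^-$ precedes it there, then
$$p_{ij}=\Phi(s_{j^-}-\omega_i)-\Phi(s_j-\omega_i),$$
with $s_{j^-}=\infty$ for the first program. Programs off the route have probability zero. These formulas also give the derivatives at $\tau$, because $s+\eta\dot s$ has the same weak order for small $|\eta|$ and $p$ is Lipschitz in $s$.

Let $A_j$ be the set of types whose route contains $j$, and let $\kappa_{ij}=\mu_i\phi(s_j-\omega_i)$. Set $h_i^j=\kappa_{ij'}\dot s_{j'}$, where $j'$ is the last program on the route with $j'\le j$. Set $h_i^j=0$ if there is no such program. Then
$$\mu_i\dot p_{ij}=h_i^{j-1}-h_i^j\quad(j\ge1),\qquad\mu_i\dot p_{i0}=h_i^m.$$
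For $j\le k$, market clearing gives $\sum_i(h_i^j-h_i^{j-1})=-\dot q_j$. So $h^0,\dots,h^k$ is a sequence of the kind in Lemma 10, with $b_j=-\dot q_j$.

The capacities $q(\tau)$ satisfy Assumption 2 with $L_\tau=L+\log\frac1{1-\tau}$. By Lemma 9(iii), the thresholds span at most $5\sqrt{L_\tau}$, and $|s_j-\omega_i|\le6\sqrt{L_\tau}$. We may thus take $B_2=30L_\tau$. The types in $A_j$ have mass at least $q_j(\tau)$, so
$$\sum_{i\in A_j}\kappa_{ij}\ge e^{-L_\tau}\phi(6\sqrt{L_\tau})\ge e^{-20L_\tau},$$
and we may take $B_1=20L_\tau$.

After step $k$, each coordinate of $h$ either stays constant or drops once to zero. The terms with $j>k$ and $j=0$ therefore contribute $\|h^k\|_1$, which is at most the total movement up to step $k$. Lemma 10 now yields
$$\|\dot p\|\le Cm^{1/3}L_\tau^{2/3}\|q-q'\|_1.$$
Since $\int_0^1L_\tau^{2/3}d\tau\le(L+1)^{2/3}$, integration proves (3.1).

For (3.2), first take two ordered capacity vectors at distance $\varepsilon$. Multiply (C.1) by $\sup_{|w|\le2\sqrt L}\phi(t-w)$ and integrate over $t$. This weight dominates each $\phi(t-\omega_i)$ and has integral at most $3\sqrt L$. Hence
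$$\frac12\sum_i\mu_i\big(\Phi(t_i-\omega_i)-\Phi(t_i'-\omega_i)\big)^2\le3\sqrt L\,\varepsilon.$$
Choosing the maximizing positions $l(i)$ and applying Cauchy–Schwarz gives $\Delta_\omega\le(6\sqrt L\,\varepsilon)^{1/2}$. Comparing both $q$ and $q'$ with their coordinatewise maximum proves (3.2). ∎

### C.2 Proof of Theorem 3

Write $R(\omega)=R(\omega,q)$. Whether a demand is positive does not depend on $\omega$. So for any $\omega'$, Lemma 9(iv) applies with $s'=R(\omega')$ and $D'=D(\omega',s')$. Together with (2.3), it gives
$$R(\omega')=R(\omega,q')\quad\text{for some positive }q'\text{ with }\|q'-q\|_1\le\|\omega-\omega'\|.\tag{C.2}$$
For $\omega\in\Omega$ we have $|\omega_i|\le2\sqrt L$. Lemma 2, Proposition 1 and (2.3) then imply
$$\|p(\omega,R(\omega))-p(\omega',R(\omega'))\|\le CK\|\omega-\omega'\|,\tag{C.3}$$
$$\|\omega^*(R(\omega))-\omega^*(R(\omega'))\|\le Ca\sqrt L\,K\|\omega-\omega'\|\le\tfrac12\|\omega-\omega'\|,\tag{C.4}$$
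provided that $C_*$ is large.

Thus $\omega^*\circ R$ is a contraction of $\Omega$, with a unique fixed point $\omega^\circ$. The map $R$ is a bijection from its fixed points to the equilibria, so $s^\circ=R(\omega^\circ)$ is the unique equilibrium.

We have $\|\omega^t-\omega^\circ\|\le2^{1-t}a$. The bound on allocations follows from (C.3) for large $C_*$. Convergence of the thresholds follows from (C.2) and Lemma 9(i). ∎

### C.3 Proof of Theorem 6

The claim is trivial if $aL\ge1$, so assume $aL<1$. For aligned outcomes, the expected outcome of type $i$ has the form
$$y_i(0)+\sum_lv_{il}\big(1-\Phi(t_{il}(s)-\omega_i)\big),\qquad v_{il}\ge0,\quad\sum_lv_{il}\le1.$$
Hence $|V(\omega,s)-V(\omega,s')|\le\Delta_\omega(s,s')$.

Put $\varepsilon_t=\|\omega^t-\tilde\omega^t\|\le1$. Statement (C.2) holds at every noise level. Combining it with (3.2) gives $\Delta_{\omega^t}(S^t,\tilde S^t)\le5L^{1/4}\sqrt{\varepsilon_t}$. By Proposition 1,
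$$\varepsilon_{t+1}\le CaL^{3/4}\sqrt{\varepsilon_t},$$
so $\limsup_t\sqrt{\varepsilon_t}\le CaL^{3/4}$. Finally, (2.3) gives
$$|V^t-\tilde V^t|\le\varepsilon_t+5L^{1/4}\sqrt{\varepsilon_t}\le6L^{1/4}\sqrt{\varepsilon_t}.\qquad∎$$

## D Proofs of Mean-Field Lower Bounds

In this appendix $d=1$, $\beta=1$, and every type has cost $y^2/(2a)$. The integer $n$ is a construction parameter, unrelated to cohort size. A *population* is a finite set of types whose masses need not sum to one. Its demand is $\bar D(s)=D(\omega^*(s),s)$, which is additive over types. A type is *passive* if all its values are zero, so that its mean score is its raw score.

We first reduce multiplicity to a system of inequalities. We then construct a network that amplifies displacements, and feed its output back into its input.

### D.1 From Inequalities to Equilibria

A *reversal of size $\Lambda\ge1$* is a population together with two threshold vectors $s,s'$ such that:

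- the total mass is at most $e^\Lambda$;
- all raw scores and thresholds lie in $[-\sqrt\Lambda,\sqrt\Lambda]$;
- neither vector ties two programs on the same list;
- for every program $j$,
$$(s_j'-s_j)\big(\bar D_j(s')-\bar D_j(s)\big)\ge e^{-\Lambda}.$$

**Lemma 11.** *Given a reversal of size $\Lambda$, one can add passive types of total mass at most*
$$C\sum_j\frac{|\bar D_j(s')-\bar D_j(s)|}{\min(1,|s_j'-s_j|)}\le Ce^{3\Lambda},\tag{D.1}$$
*normalize the masses, and choose $q$ and $s_{\min}$ so that both $s$ and $s'$ are equilibria. Assumption 2 holds with $L=C\Lambda$, and the equilibria persist as in Theorem 4.*

*Proof.* Write $E_j=\bar D_j(s')-\bar D_j(s)$. Consider a passive type with mean $w$ that lists only $j$. It cancels $E_j$ if its mass is
$$\frac{E_j}{\Phi(s_j'-w)-\Phi(s_j-w)}>0.$$
Add a mixture of the two such types with $w=s_j$ and $w=s_j+1$, using mixing weights $\lambda_j$ and $1-\lambda_j$. Each denominator is at least $\phi(2)\min(1,|s_j'-s_j|)$ in absolute value. Also, $\sum_j|E_j|\le2e^\Lambda$ and $|s_j'-s_j|\ge e^{-2\Lambda}$. This gives (D.1).

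Now $\bar D(s)=\bar D(s')$. Normalize the masses, let $q$ be this common demand, and set $s_{\min}=-2\sqrt\Lambda$. Both vectors are equilibria. Before normalization, the common demand for $j$ is at least $|E_j|\ge e^{-\Lambda}/(2\sqrt\Lambda)$. Hence Assumption 2 holds with $L=C\Lambda$.

Since no list contains a tie, $\bar D$ is smooth in the thresholds and the primitives near $s$ and near $s'$. The weight $\lambda_j$ affects only the $j$-th diagonal entry of the unnormalized Jacobian at $s$. It does so affinely and with nonzero slope, because
$$\frac{\Phi(s_j'-w)-\Phi(s_j-w)}{\phi(s_j-w)}=\int_0^{s_j'-s_j}e^{-y^2/2-y(s_j-w)}dy$$
is strictly increasing in $w$. The determinant is therefore a polynomial in $\lambda$ in which $\prod_j\lambda_j$ has a nonzero coefficient. The same argument applies at $s'$. Choose weights in $(0,1)$ at which neither determinant vanishes. Persistence then follows from the implicit function theorem. ∎

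### D.2 An Amplifier

An *exchanger* consists of programs $1,\dots,M$ with *levels* $\delta_j>0$, and finitely many types. Each type has a mass $\nu_i$ and a *route*, which is an increasing sequence of programs. The *deficit* at $j$ is
$$b_j=\sum_{i:\ j\text{ on route }i}\nu_i(\delta_j-\delta_{j^-}),$$
where $j^-$ precedes $j$ on route $i$, and $\delta_{j^-}=0$ if $j$ is first. Put $\bar b=2+\sum_jb_j^+$ and define the *gain*
$$\Gamma=\frac1{\bar b}\sum_i\nu_i\max_{j\text{ on route }i}\delta_j.$$
The levels will be increases in thresholds. The gain compares the incentives that these increases create with the inflow of agents needed to support them.

**Lemma 12.** *For integers $n\ge2$ and $\ell\ge1$, there is an exchanger with $M\le3n^3\ell$, levels in $[2^{-\ell}n^{-2},1]$, total mass at most $2^{\ell+4}n^2$, and $\Gamma\ge n\ell/100$.*

*Proof.* **One stage.** Begin with an *inlet* program of level $2$. Follow it with grid programs $(k,x)$ for $0\le k\le n^2$ and $1\le x\le n$, ordered lexicographically. Program $(k,x)$ has level $(x/n)^2$.

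For each integer $t$ with $-n<t<n^2+n$, introduce a *traveler* of mass one. It visits $(k,n-|k-t|)$ for all $0\le k\le n^2$ with $|k-t|<n$. The travelers produce the following deficits:

- For $k\ge1$ and $x<n$, the deficit is $\big(2x^2-(x-1)^2-(x+1)^2\big)/n^2=-2/n^2$.
- For $k\ge1$ and $x=n$, it is positive and at most $2/n$.
- For $k=0$, it is positive and at most $2$.

So the positive deficits sum to at most $4n$. More than $n^2$ travelers reach level $1$.

For each grid program $j$ with $b_j>0$, add a *feeder* with route (inlet, $j$) and mass $b_j/(2-\delta_j)$. For each with $b_j<0$, add a *drain* with route $(j)$ and mass $|b_j|/\delta_j$. Every grid program now has deficit zero, and the stage has total mass at most $8n^2$.

Let $\theta_i\le1$ be the final level on route $i$. By telescoping, the deficit at the inlet is $\sum_i\nu_i\theta_i$. We claim that
$$\sum_i\nu_i\theta_i^{3/4}\le11n.\tag{D.2}$$
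Feeders contribute at most $4n$. Travelers that end at $k=n^2$ contribute at most $2n$. The other travelers end at $x=1$ and contribute at most $n^2n^{-3/2}\le n$. Drains contribute $n^2\sum_{x<n}2n^{-2}(x/n)^{-1/2}\le4n$.

**Concatenation.** Place $\ell$ copies of the stage one after another. In copy $r$, multiply levels by $2^{-r}$ and masses by $2^r$, which leaves deficits unchanged. Extend each route through all later inlets whose level is at most the route's final level.

In the units of the original stage, define
$$T_e=\sum_i\nu_i\min(\theta_i,2^{1-e}),\qquad e=0,1,\dots$$
Copy $r$ contributes $T_0$ to the deficit of its own inlet. It contributes $T_e-T_{e-1}$ to the deficit of inlet $r+e$. The deficit of inlet $r$ is therefore $T_{r-1}$. By (D.2),
$$\sum_jb_j^+\le\sum_{e\ge0}T_e\le11n\sum_{e\ge0}2^{(1-e)/4}\le83n.$$
The numerator of the gain is at least $\ell n^2$, so $\Gamma\ge n\ell/100$. The remaining bounds follow directly from the construction. ∎

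### D.3 Closing the Loop

**Lemma 13.** *Let $\Lambda$ exceed a sufficiently large absolute constant. Suppose an exchanger has $M\le e^\Lambda$, total mass at most $e^\Lambda$, levels in $[e^{-\Lambda},1]$, and gain $\Gamma$. If $1\le1/a\le\Gamma\sqrt\Lambda/10$, then there is a reversal of size $36\Lambda$ on $M+2$ programs. One of them, called* top, *satisfies $s'_{\rm top}>s_{\rm top}$.*

*Proof.* Put $r=2\sqrt\Lambda$ and $\varepsilon=e^{-6\Lambda}$. Then $\phi(r)=\phi(0)e^{-2\Lambda}$ and $\phi(2r)=\varepsilon\phi(r)$. Add two programs, top and buf. Define thresholds $s$ and extend the vector $\delta$ by
$$s_{\rm top}=r,\quad s_{\rm buf}=0,\quad s_j=-j\varepsilon;\qquad\delta_{\rm top}=2\varepsilon,\quad\delta_{\rm buf}=-\varepsilon.$$

Each exchanger type $i$ lists top, then buf, then its route. Let $j(i)$ be a program of largest level on the route. The type has value $1$ for all programs up to and including $j(i)$, and value $0$ afterwards. Near $s$, its best response solves
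$$\omega_i=Z_i+a\phi(\omega_i-s_{j(i)}).$$
Choose $Z_i$ so that $\omega_i^*(s)=r$.

For each exchanger program $j$, also add a passive *carrier* with mean $2r$, list $({\rm top},j)$, and mass $(b_j^++2/M)/\varepsilon$. The carriers have total mass $\bar b/\varepsilon$.

Let a dot denote the derivative along $s+\tau\delta$ at $\tau=0$. With $\rho_i=r+j(i)\varepsilon$, we have
$$\dot\omega_i=\frac{a\rho_i\phi(\rho_i)}{1+a\rho_i\phi(\rho_i)}\,\delta_{j(i)}\in[0,1].$$
For $0\le j\le M$, we have $\phi(r+j\varepsilon)=\phi(r)(1+O(re^{-5\Lambda}))$. Since $ar\Gamma\ge20$, it follows that
$$W:=\sum_i\nu_i\dot\omega_i\ge\tfrac12ar\phi(r)\,\Gamma\bar b\ge10\,\phi(r)\,\bar b.$$

Recall that $\bar b\ge2$. For the two new programs,
$$\dot{\bar D}_{\rm top}=\phi(0)W-2\phi(r)\bar b+O(e^{-5\Lambda})\ge\phi(r),$$
$$\dot{\bar D}_{\rm buf}=-(\phi(0)-\phi(r))W+O(e^{-5\Lambda})\le-\phi(r).$$

At an exchanger program $j$, the exchanger types contribute
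$$\sum_{i:\ j\text{ on route }i}\nu_i\Big[\phi(r-s_{j^-})(\delta_{j^-}-\dot\omega_i)-\phi(r-s_j)(\delta_j-\dot\omega_i)\Big]=\phi(r)\big(-b_j+O(re^{-4\Lambda})\big),$$
where now $j^-={\rm buf}$ at the start of a route. The carrier contributes
$$\frac{b_j^++2/M}{\varepsilon}\big(2\varepsilon\phi(r)-\phi(2r+j\varepsilon)\delta_j\big)\ge\phi(r)\big(b_j^++2/M\big).$$
Hence $\dot{\bar D}_j\ge\phi(r)/M$. Every derivative of demand thus has the sign of the corresponding coordinate of $\delta$, and has absolute value at least $\phi(0)e^{-3\Lambda}$.

Let $s'=s+e^{-13\Lambda}\delta$. The strict order of the thresholds is preserved along this segment. Since $\bar b\le2+e^{2\Lambda}$, the population has mass at most $e^{9\Lambda}$. Best responses have bounded first and second derivatives along the segment, because $a\le1$ and $|\phi'|<1/4$. So the second derivatives of demand are $O(e^{9\Lambda})$.

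By Taylor's theorem, each $\bar D_j(s')-\bar D_j(s)$ has the sign of $\delta_j$ and absolute value at least $e^{-17\Lambda}$. Also, $|s_j'-s_j|\ge e^{-19\Lambda}$. All raw scores and thresholds are at most $4\sqrt\Lambda$ in absolute value. This is a reversal of size $36\Lambda$. ∎

### D.4 Proof of Theorem 4

Lemmas 13 and 11 produce a market with scale parameter $C_0\Lambda$, where we may assume $C_0\ge20$. Set
$$\Lambda=L/C_0,\qquad\ell=\lfloor\Lambda/2\rfloor,\qquad n=\big\lfloor(m/(5\ell))^{1/3}\big\rfloor.$$
Since $L\le m$, we have $n\ge2$. Since $L\ge C\log m$ with $C$ large, $\Lambda$ is large and $m\le e^{\Lambda/2}$. (The case $m=1$ is vacuous when $c<1$.)

The exchanger of Lemma 12 therefore meets the size conditions of Lemma 13, and $M+2\le5n^3\ell\le m$. Moreover,
$$\Gamma\sqrt\Lambda/10\ge n\ell\sqrt\Lambda/1000\ge c\,m^{1/3}L^{7/6}.$$
Lemmas 13 and 11 now give the required market. ∎

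### D.5 Proof of Theorem 5

We attach a small reversal to a large passive population whose assignments are very sensitive to it.

**The core.** Apply Lemma 12 with one stage and width $n_0=\lceil1000m^\gamma\rceil$. Then apply Lemma 13 with $\Lambda=4\log n_0$. For large $m$, this gives a reversal of size $\Lambda_0=O(\gamma\log m)$ on at most $e^{\Lambda_0}$ programs.

Let $n$ be the largest perfect square not exceeding $m^{1/3}$. Take $\gamma<1/13$ small enough that $e^{5\Lambda_0}\le n^{1/4}$ for large $m$. In the core, both the threshold increase and the demand increase at top are at least $e^{-2\Lambda_0}$. Rescale the core's masses so that this demand increase equals $9n^{-1/2}$. The core's mass and its contribution to (D.1) are then $O(n^{-1/2}e^{5\Lambda_0})=O(n^{-1/4})$.

**The ring.** Put $N=n^{3/2}$, $Q=N+2n+2$ and $\zeta=N^{-2}$. Introduce programs $(k,x)$ for $0\le k\le N$ and $x\in\mathbb Z/2n\mathbb Z$. Writing $|x|$ for the cyclic distance to $0$, define
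$$g(0,x)=1+\Big(1-\frac1n\Big)|x|,\qquad g(k,x)=\frac{g(k-1,x-1)+g(k-1,x+1)}2-\zeta.$$
Then $1/2\le g\le n$, and each $g(k,\cdot)$ is $(1-1/n)$-Lipschitz.

For each $x_0$ and each sign, introduce a passive type of mass $1/(4n)$ with list $(k,x_0\pm k)$, $k=0,\dots,N$. These types have total mass one. They share a mean score $w$, which is chosen below. Define the thresholds by
$$1-\Phi(s_{k,x}-w)=\frac{k+n+1+g(k,x)}Q,\qquad1-\Phi(s'_{k,x}-w)=\frac{k+n+1-g(k,x)}Q.$$
They lie within $\sqrt{2\log Q}$ of $w$, and $s'_{k,x}-s_{k,x}\ge1/Q$.

For $k\ge1$, put
$$\rho^\pm(k,x)=g(k,x)-g(k-1,x\mp1).$$
Then $|\rho^\pm|<1$ and $\rho^++\rho^-=-2\zeta$. The two types that list $(k,x)$ receive it with probabilities $(1+\rho^\pm)/Q$ under $s$, and $(1-\rho^\pm)/Q$ under $s'$. So no list contains a tie, and the demand for $(k,x)$ increases by exactly $\zeta/(nQ)$. The demand of the ring types for $(0,x)$ decreases by $g(0,x)/(nQ)\le1/Q$.

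**The connection.** For each $x$, add a passive *messenger* with mean $s_{\rm top}$ and list $({\rm top},(0,x))$. Per unit mass, its demand for top falls by
$$\chi=\Phi(s'_{\rm top}-s_{\rm top})-\tfrac12\ge ce^{-2\Lambda_0}.$$
Take $w=-C\sqrt{\log n}$, with $C$ large enough that $\Phi(s'_{0,x}-s_{\rm top})\le\chi/2$ for all $x$. The messenger's demand for $(0,x)$ then rises by at least $\chi/2$ per unit mass.

Choose its mass so that the total demand for $(0,x)$ rises by exactly $\zeta/(nQ)$. This mass is at most $4/(Q\chi)$. Together, the messengers have mass $O(n^{-1/4})$, and they reduce the demand increase at top by at most $8n/Q\le8n^{-1/2}$.

The combined population is therefore a reversal of size $O(\log m)$. It has at most $m$ programs for large $m$. The ring programs contribute $O(N\zeta)$ to (D.1). By Lemma 11, we obtain a market with $L=C\log m$ in which $s$ and $s'$ are equilibria and the ring types have mass $1-O(n^{-1/4})$.

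**The policy values.** Let $\psi(x)=(|x+1|-|x-1|)/2$. This equals $1$ on one half of the cycle and $-1$ on the other, apart from two zeros. If $U_k$ is a simple random walk started at $0$, then
$$\rho^\pm(k,x)=\pm\Big(1-\frac1n\Big)\mathbb E\,\psi(x+U_{k-1})-\zeta.$$
For any integer $u$, the average over $x$ of $\psi(x)\psi(x+u)$ is at least $1-C(1+|u|)/n$. Also, $|\psi|\le1$ and $\mathbb E|U_{k-1}|\le\sqrt N=n^{3/4}$. So the average of $|\rho^\pm(k,x)|$ over $x$ is at least $1-Cn^{-1/4}$.

Let $p,p'$ be the two equilibrium allocations. Counting only the ring types gives
$$\tfrac12\|p-p'\|\ge\frac NQ\big(1-Cn^{-1/4}\big)\ge1-Cn^{-1/4}\ge1-m^{-\gamma}.$$
Set $y_i(j)=\mathbf 1\{p'_{ij}>p_{ij}\}$ for $0\le j\le m$. Outcomes do not affect behavior, and the two policy values now differ by $\frac12\|p-p'\|$. Both values lie in $[0,1]$, which proves the theorem. ∎

## E Proofs of Finite-Sample and Learning Results

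### E.1 Proof of Theorem 7

Condition on the past, and put $\omega^t=\omega^*(\hat S^{t-1})$. Let $\hat D(s)$ and $\hat V(s)$ be the demand and average outcome of the current cohort if it is assigned by thresholds $s$. Define
$$e_t=\sup_s\|\hat D(s)-D(\omega^t,s)\|_1+\sup_s|\hat V(s)-V(\omega^t,s)|.$$
As $s$ varies, the cohort has at most $(n+1)^m$ distinct assignments. Writing the $\ell^1$ norm as a maximum over $2^m$ sign vectors and applying (S3) gives
$$\mathbb E\,e_t\le\bar e:=C\sqrt{m\log n/n}.$$

Almost surely the scores are distinct, so the realized assignment is the one given by $\hat S^t$. If $j$ fills, every program preferred by the last agent it admits has a strictly higher threshold. Hence $D_j(\omega^t,\hat S^t)>0$. Lemma 9(iv) with $D'=\hat D(\hat S^t)$ shows that $\hat S^t=R(\omega^t,q')$ for some positive $q'$ with $\|q'-q\|_1\le e_t$.

As in (C.4), Lemma 2 and Proposition 1 give $\|\omega^{t+1}-\omega^*(R(\omega^t))\|\le e_t/2$. Therefore
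$$\|\omega^{t+1}-\omega^\circ\|\le\tfrac12\|\omega^t-\omega^\circ\|+\tfrac12e_t,$$
and so $\mathbb E\|\omega^t-\omega^\circ\|\le2^{1-t}a+\bar e$. By (3.1) and (C.3),
$$|\hat V^t-V_{\rm eq}(\beta)|\le e_t+CKe_t+CK\|\omega^t-\omega^\circ\|.$$
Taking expectations proves the theorem when $C_*$ is large. ∎

### E.2 Proof of Corollary 8

For fixed $\lambda$, the right side of the first equation in (B.1) is $(\|Z_i\|_2+1)$-Lipschitz in $\beta$. Absorbing the dependence of $\lambda$ on $\omega_i^*$ as in Appendix B shows that $\omega_i^*(s)$ is $4\sqrt L$-Lipschitz in $\beta$, uniformly in $s$.

Let $\omega,\omega'$ be the equilibrium mean scores for $\beta,\beta'$. Inequalities (C.3) and (C.4) place no restriction on $\omega'$. Hence
$$\|\omega-\omega'\|\le\tfrac12\|\omega-\omega'\|+4\sqrt L\,\|\beta-\beta'\|_2,$$
and (C.3) gives the Lipschitz bound for $V_{\rm eq}$.

Choose a net of the sphere with radius $c\eta/(K\sqrt L)$, so that it contains a criterion within $\eta/2$ of optimal. Deploy each criterion in blocks of $\lceil\log_2(32/\eta)\rceil$ periods, and record $\hat V^t$ at the end of each block.

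By Theorem 7, each record has expected error at most $\eta/16$, conditionally on earlier blocks. So its error is at most $\eta/4$ with conditional probability at least $3/4$. By the Azuma–Hoeffding inequality, the median of $O(\log(J/\delta))$ records has error at most $\eta/4$ with probability at least $1-\delta/J$. By a union bound, the criterion with the largest median is within $\eta$ of optimal with probability at least $1-\delta$. ∎
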